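\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{The Rate-Distortion Function of a Generative Model Is PSPACE-Complete, With Applications to Neural Estimation and Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural compressors and neural estimators of the rate-distortion function share a premise: if a network of moderate size describes a source, then a network of moderate size can attain, or at least locate, its limit of lossy compression. We settle this premise in the worst case for squared-error distortion. For a source given exactly by a generator network of size $s$, we prove that approximating $R(D)$ is PSPACE-complete, even when an error of $s^{1-\delta}$ bits is allowed. The exponent is optimal unless the polynomial hierarchy collapses, and the hard sources are trivial to compress losslessly. Under the same assumption, the estimator NERD and the variational upper and lower bounds can miss $R(D)$ by $s^{1-\delta}$ bits for every network of polynomial size, even with unlimited data and perfect training. The same holds for block codes with a small decoder and an unrestricted encoder. Finally, we prove an exact equivalence: every generator has a near-optimal lossy codec of polynomial size if and only if $\PSPACE\subseteq\Ppoly$.
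\end{abstract}

\section{Introduction}

Learned compressors now outperform hand-designed ones on many kinds of data, and one would like to know how much room for improvement is left. For a source $X\sim P$ in $\mathbb{R}^d$ and squared-error distortion, the benchmark is the rate-distortion function
\begin{equation}
R(D):=\inf_{P_{Y|X}:\ \EE\|X-Y\|^2\le D} I(X;Y).
\end{equation}
One-shot codes come within $\log(R(D)+1)+O(1)$ bits of it \cite{sfrl}, but the Blahut-Arimoto (BA) algorithm \cite{blahut,arimoto} needs time exponential in $d$ to compute it.

Lei, Hassani and Saeedi Bidokhti \cite{nerd} proposed to represent the optimal reproduction distribution by a generator network. Their estimator, NERD, is consistent when the network may be arbitrarily large, and it yields a compressor through reverse channel coding. On small image datasets it places learned compressors within a few bits of $R(D)$. They leave open how to estimate $R(D)$ accurately at high rates, and whether neural block codes can close the remaining gap.

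\subsection{Knowing the Source Does Not Suffice}

The obstacle identified in \cite{nerd} is statistical: a Monte Carlo estimate at rate $R$ needs about $2^R$ samples. One may hope that it disappears once a good model of the data is available. We therefore grant the estimator a network that generates the source exactly, and ask three questions. How hard is it to compute $R(D)$? Can a network of polynomially related size represent a near-optimal reproduction distribution? Can such networks implement a near-optimal code?

The lossless versions of these questions are well understood. Approximating the entropy of a generator is complete for non-interactive statistical zero knowledge \cite{gsv}, and so lies in $\mathsf{AM}\cap\mathsf{coAM}$. Block codes with efficient decoders approach the entropy unconditionally \cite{iz}. Efficient encoders and decoders within $O(\log d)$ bits of the entropy exist for all samplable sources exactly when infinitely-often one-way functions do not exist \cite[Thm.~1.7]{hln}.

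We show that for lossy compression all three questions are governed by $\PSPACE$, although $R(D)$ is a convex program and the distortion is the simplest one in use.

\subsection{Related Work}

Besides NERD, sample-based approaches to $R(D)$ include the plug-in estimator \cite{hk}, the neural upper and lower bounds of Yang and Mandt \cite{ym}, and Wasserstein gradient descent \cite{wgd}. The neural bounds are tight for sufficiently rich function classes, with no control of the network size that this requires. The limitations discussed in \cite{nerd,ym,ms} concern sampling and optimization. Ours remain when both are free.

Whether neural compressors are optimal has been studied on particular sources \cite{sawbridge,manifolds,zafari}. The suboptimality found in \cite{manifolds} concerns stochastically trained networks, whereas our results concern all networks of a given size. The one-shot limit without complexity constraints is characterized up to a constant in \cite{fhal}. Optimal quantizer design for an explicit point set is NP-hard \cite{kmeans}, but that is a non-convex problem whose solutions are short. We are not aware of an earlier completeness theorem for the squared-error rate-distortion function of a generator, or of a lossy counterpart to \cite[Thm.~1.7]{hln}.

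Our reduction starts from Shen's version \cite{shen} of the proof that $\mathsf{IP}=\PSPACE$ \cite{lfkn,shamir}. The idea that linear constraints on marginals can stop a prover from looking ahead comes from no-signaling proofs \cite{ikm,krr}. The use of positive linear programs to express consistency constraints appears in \cite{trevisan}. The erasure channels in our proof are known in statistics as coarsening at random \cite{car}, and the underlying degeneracy is the phase coexistence of the mean-field Potts model \cite{potts}. Our main technical step is to realize such constraints in Euclidean space, where the reproduction points are unrestricted. Our space upper bound runs an iterative algorithm implicitly, as was done for succinct games in \cite{fiku}.

\subsection{Contributions}

Let $s\ge d$ be the size of the generator, and fix $\delta\in(0,1)$.
\begin{itemize}
\item Approximating $R(D)$ to within $s^{1-\delta}$ bits is $\PSPACE$-complete (Theorem~\ref{thm:main}). An error of $\epsilon d$ bits can be achieved inside the polynomial hierarchy (Theorem~\ref{thm:coarse}).
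\item Unless that hierarchy collapses, polynomial-size networks can miss the limit by $s^{1-\delta}$ bits, whether they represent a reproduction distribution, a test channel, a dual certificate or a block decoder (Theorem~\ref{thm:nerd} and the discussion after it).
\item Near-optimal codecs of polynomial size exist for all generators if and only if $\PSPACE\subseteq\Ppoly$. It makes no difference whether near-optimal means $O(\log s)$ bits or $s^{1-\delta}$ bits (Theorem~\ref{thm:codec}).
\end{itemize}

\subsection{Notation}

Information is in bits and $\log$ is binary, except in the proof of Lemma~\ref{lem:erasure}. We write $[m]=\{1,\dots,m\}$, $e_a$ for a standard basis vector, and $\EE_C$ for the uniform average over a finite set $C$. The polynomial hierarchy is $\PH$, and $\Ppoly$ is the class of languages with polynomial-size circuits. A function is \emph{computable in $\PH$} if it is computable in polynomial time with an oracle from a fixed level of the hierarchy. If the hierarchy does not collapse, then $\PH\ne\PSPACE$ and $\PSPACE\not\subseteq\Ppoly$.

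\section{Problem Formulation}

Finite-precision ReLU networks and Boolean circuits simulate each other with polynomial overhead, so we model networks as circuits. The size of a circuit is its number of gates, counting inputs and outputs.

\begin{definition}[Generator]
A generator is a circuit that maps uniformly random bits to a point of $[0,1]^d$ written in binary. Its source $P$ is the law of that point.
\end{definition}

For $\beta\ge0$, a distribution $Q$ on $\mathbb{R}^d$ and a real function $u$, define
\begin{align}
L_\beta(P)&:=\inf_{P_{Y|X}} I(X;Y)+\beta\,\EE\|X-Y\|^2,\\
J_\beta(Q)&:=-\EE_{X\sim P}\log\EE_{Y\sim Q}\,2^{-\beta\|X-Y\|^2},\\
V(u)&:=\EE\, u(X)-\sup_y\log\EE\,2^{u(X)-\|X-y\|^2}.
\end{align}
We drop the subscript when $\beta=1$, which is the only slope our lower bounds need. The following facts are classical.

\begin{lemma}[Variational Forms, cf.\ \cite{blahut,csiszar}]\label{lem:var}
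For a finitely supported source and $D>0$,
\[
R(D)=\sup_{\beta\ge0}\,\{L_\beta(P)-\beta D\},\qquad L_\beta(P)=\inf_Q J_\beta(Q),\qquad L(P)=\sup_u V(u).
\]
Every channel satisfies $J_\beta(P_Y)\le I(X;Y)+\beta\,\EE\|X-Y\|^2$. Moreover, $L(P^{\otimes M})=M\,L(P)$.
\end{lemma}

In this notation, NERD minimizes $\sup_{\beta\ge0}\{J_\beta(Q)-\beta D\}$ over networks generating $Q$. The lower bound of \cite{ym} maximizes $V(u)$ over networks computing $u$.

\begin{definition}[Codec]
A codec consists of an encoder, which maps $X$ to a binary string, and a decoder, which maps that string to $Y\in[0,1]^d$. They may share random bits. Its cost is the expected length of the string plus $\EE\|X-Y\|^2$.
\end{definition}

\begin{lemma}[Decoders Give Generators]\label{lem:dec}
If the decoder is a circuit of size $S$ and the encoder is arbitrary, then some $Q$ with a generator of size $\poly(S)$ satisfies
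$L(P)\le J(Q)\le\mathrm{cost}+\log(2S)$.
\end{lemma}
\begin{proof}
Messages have length at most $S$. Draw a length so that each possible value has probability at least $1/(2S)$, draw a uniform string of that length, and decode it with fresh random bits. Let $Q$ be the law of the output. In $\EE_Q\,2^{-\|x-Y\|^2}$, keep only the message that the encoder would send for $x$ with those random bits, and apply Jensen's inequality.
\end{proof}

\section{Complexity of Estimating the Rate-Distortion Function}

Our main result is the following. Its proof, and the other proofs omitted from this section, are in the Appendix.

\begin{theorem}[PSPACE-Completeness]\label{thm:main}
Fix $\delta\in(0,1)$. Given a generator of size $s$ and rationals $D>0$ and $R_0$, it is $\PSPACE$-complete under polynomial-time reductions to distinguish
\[
R(D)\le R_0\qquad\text{from}\qquad R(D)\ge R_0+s^{1-\delta}.
\]
\end{theorem}

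The next theorem shows that the gap cannot be made linear unless $\PH=\PSPACE$.

\begin{theorem}[Linear Accuracy]\label{thm:coarse}
For fixed $\epsilon\in(0,1)$, $R(D)$ is computable to within $\epsilon d$ bits, for all generators and all $D>0$, with an oracle from level $O(\epsilon^{-1}\log(2/\epsilon))$ of $\PH$.
\end{theorem}

\subsection{Construction of Hard Sources}

Call a quantified Boolean formula \emph{normal} if it is prenex, its matrix is a 3-CNF, and each variable occurs at most five times. Deciding normal formulas is $\PSPACE$-complete. Indeed, one can replace the occurrences of each variable by fresh innermost existential variables, tied to it by a chain of equivalences. All our lower bounds come from one reduction.

\begin{proposition}\label{prop:red}
From a normal formula $\varphi$ with $n$ variables one can compute in polynomial time a generator, with source $P_\varphi$, and positive rationals $R_n,D_n$ and $\gamma_n\ge1/\poly(n)$, such that:
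\begin{enumerate}
\item if $\varphi$ is true, then $R(D_n)\le R_n$, and hence $L(P_\varphi)\le R_n+D_n$;
\item if $\varphi$ is false, then $L(P_\varphi)\ge R_n+D_n+\gamma_n$.
\end{enumerate}
The dimension and the three numbers depend only on $n$.
\end{proposition}

The source is a small perturbation of an i.i.d.\ one. Let $m=2^b$, let $U$ be uniform on $[m]^N$, and choose weights $w_j:[m]^N\to[-1,1]$ and $\eta\in(0,1)$. Put
\begin{equation}\label{eq:source}
X=(X_1,\dots,X_N),\qquad X_j=(1-\eta\, w_j(U))\,e_{U_j}\in\mathbb{R}^m.
\end{equation}
Since $U$ can be read off from $X$, the entropy and the likelihood are explicit, and optimal lossless coding is trivial.

When $\eta=0$, erasing a symbol saves $b$ bits and costs about one unit of distortion. At slope $b$, therefore, all channels whose posteriors are uniform on subcubes are nearly tied. Here a \emph{subcube} $C$ is obtained by fixing the coordinates outside a set $S(C)$. The perturbation breaks the tie by rewarding the erasure of $U_j$ in proportion to $w_j$. Choosing the best subcubes is a linear program. The next lemma shows that a dual solution of this program controls every channel.

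\begin{lemma}[Erasure Bound]\label{lem:erasure}
Let $b\ge12$. Suppose $g:[m]^N\to[0,2]$ satisfies
\begin{equation}\label{eq:dualfeas}
\EE_C\, g\ \ge\ \sum_{j\in S(C)}\EE_C\, w_j\qquad\text{for every subcube } C.
\end{equation}
Then every channel for the source \eqref{eq:source} satisfies
\[
I(X;Y)+b\,\EE\|X-Y\|^2\ \ge\ b\left(N-2\eta\,\EE g(U)-Nm^{-1/8}-576\,bN^2\eta^2\right).
\]
\end{lemma}

We will choose the weights so that the useful subcubes represent the cosets in the following packing problem.

\begin{lemma}[Coset Packing]\label{lem:coset}
From a normal $\varphi$ with $n$ variables one can construct in polynomial time a binary vector space $\Gamma$, subspaces $H_1,\dots,H_c$ of cardinality $\poly(n)$ that span it, and a circuit that declares certain cosets of each $H_\kappa$ admissible. There are explicit rationals $\rho$ and $\xi\ge1/\poly(n)$ such that:
\begin{enumerate}
\item if $\varphi$ is true, some disjoint admissible cosets cover exactly a fraction $\rho$ of $\Gamma$;
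\item if $\varphi$ is false, some $g_0:\Gamma\to[0,2]$ has mean $\rho-\xi$ and has average at least $1$ on every admissible coset.
\end{enumerate}
The spaces and the numbers $\rho,\xi$ depend only on $n$.
\end{lemma}

\subsection{Limits of Neural Estimators}

Theorem~\ref{thm:main} says that good estimates are hard to find. Because the hardness is at the level of $\PSPACE$, it also implies that small networks giving good estimates need not exist.

\begin{theorem}[No Small Neural Estimators]\label{thm:nerd}
Assume $\PH\ne\PSPACE$, and fix $c\ge1$ and $\delta\in(0,1)$. Each of the following holds for infinitely many generators, where $s$ is the size and $P$ the source.
\begin{enumerate}
\item For every blocklength $B$ and every $Q$ on $[0,1]^{dB}$ with a generator of size at most $s^c$, the objective for $P^{\otimes B}$ satisfies $J(Q)/B\ge L(P)+s^{1-\delta}$.
\item For every $u$ computed by a circuit of size at most $s^c$, we have $V(u)\le L(P)-s^{1-\delta}$.
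\end{enumerate}
\end{theorem}

To read part 1 on the rate-distortion curve, take $D$ with $R(D)+D=L(P)$. At this distortion the NERD objective is at least $J(Q)-D\ge R(D)+s^{1-\delta}$ for every network of size $s^c$. All expectations here are exact, so neither more data nor better training removes the error.

Since $c$ and $\delta$ are arbitrary, Lemma~\ref{lem:var} extends the conclusion to test channels computed by small randomized networks, even if they are charged only their exact mutual information. Lemma~\ref{lem:dec} extends it to block codes with a polynomial-size decoder, shared randomness and an arbitrary encoder. In particular, an exhaustive search at the encoder, as in reverse channel coding, does not help.

\section{One-Shot Lossy Source Codes of Polynomial Size}

When both the encoder and the decoder are networks, we obtain a necessary and sufficient condition. The size of a codec is the total size of its two circuits.

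\begin{theorem}[Universality of Small Codecs]\label{thm:codec}
The following are equivalent.
\begin{enumerate}
\item $\PSPACE\subseteq\Ppoly$.
\item For some $c$, every generator of size $s\ge2$ has a deterministic prefix-free codec of size at most $s^c$ and cost at most $L(P)+c\log s$.
\item For some $c$ and $\delta>0$, every generator of sufficiently large size $s$ has a codec of size at most $s^c$ and cost at most $L(P)+s^{1-\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof that 3 implies 1 uses only generators that can be inverted in polynomial time. Thus a perfect and efficient lossless code does not make the lossy problem easier.
\end{remark}

\begin{proof}
Clearly 2 implies 3.

\emph{3 implies 1.} Let $A\in\PSPACE$, let $\ell$ be an input length, and let $\epsilon=1/\poly(\ell)$ be less than one. Reduce each $z\in\{0,1\}^\ell$ to a normal formula $\varphi_z$, padded to have $n=\poly(\ell)$ variables. Let $P_z$ be the law of $z$ followed by $M$ independent samples of $P_{\varphi_z}$, so that $L(P_z)=M\,L(P_{\varphi_z})$. The uniform mixture $P$ of the $P_z$ has a generator of size $s$ with $M\le s\le M\,\poly(\ell)$. Using a near-optimal channel for each $z$ gives
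\[
L(P)\le\ell+\EE_z L(P_z).
\]
Take the codec for $P$ provided by 3, of size $S\le s^c$, and let $\mathrm{cost}(z)$ be its cost under $P_z$. By Lemma~\ref{lem:dec},
\[
e(z):=\mathrm{cost}(z)-L(P_z)+\log(2S)\ge0 .
\]
For a large enough $M=\poly(\ell)$,
\[
\EE_z\, e(z)\le\ell+s^{1-\delta}+\log(2S)\le\epsilon M\gamma_n/4 .
\]
By Markov's inequality, $|\mathrm{cost}(z)-L(P_z)|\le M\gamma_n/4$ for all but a fraction $\epsilon$ of the $z$.

A single run of the codec has cost in $[0,S+s]$. Hence polynomially many samples from $P_z$ estimate $\mathrm{cost}(z)$ to within $M\gamma_n/8$, with failure probability below $2^{-\ell}$. Fix random bits that work for every $z$, and compare the estimate with $M(R_n+D_n+\gamma_n/2)$. By Proposition~\ref{prop:red}, this polynomial-size circuit decides $A$ on all but a fraction $\epsilon$ of the inputs.

The passage to all inputs is standard \cite{bfnw}. The multilinear extension of a $\PSPACE$ language on $\ell'$ bits, over a binary field with more than $\ell'+1$ elements, is computable in polynomial space. Applying the above to its bits gives circuits that compute it on all but a fraction $1/(10(\ell'+1))$ of the points. Interpolation from $\ell'+1$ points of a random line then computes it at any given point with probability at least $9/10$. Amplifying and fixing the random bits proves 1.

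\emph{1 implies 2.} Apply Lemma~\ref{lem:ba} of the Appendix with $\beta=1$ and $\epsilon=1/d$. It gives a grid $\mathcal{Y}$ with $\log|\mathcal{Y}|=\poly(s)$, a distribution $Q$ on it with $J(Q)\le L(P)+2$, and a polynomial-space function $\hat a$ with $|\hat a-\log Q|\le1$.

Let $\ell=\lceil\log|\mathcal{Y}|\rceil+1$. The integers $n_y=\lceil2^{\ell+\lfloor\hat a(y)\rfloor-2}\rceil$ sum to at most $2^\ell$, and $n_y\ge2^\ell Q(y)/16$. Their prefix sums define a polynomial-space map $\pi:\FF_{2^\ell}\to\mathcal{Y}$ that sends the uniform distribution to some $Q'\ge Q/16$. Number the field elements $v_1,v_2,\dots$ and take the codebook
\[
Y_i=\pi(\alpha v_i+\alpha'),
\]
where $\alpha,\alpha'$ are uniform and independent. The $Y_i$ are pairwise independent with law $Q'$.

Fix $x$, and let $Z(x)=\EE_Q\,2^{-\|x-Y\|^2}$ and $q_t=Q'\{y:\|x-y\|^2\le t\}$. Since $Z(x)/16\le\sum_{t=0}^dq_t2^{1-t}$, some integer $t$ satisfies
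\[
t+\log(1/q_t)\le-\log Z(x)+\log(32(d+1)).
\]
By Chebyshev's inequality, the first $i$ codewords all miss this ball with probability at most $1/(iq_t)$. Condition on $\alpha\ne0$. Then the first index $\iota$ that hits the ball exists, and $\PP(\iota>i)\le2/(iq_t)$. Thus $\EE\log\iota\le\log(1/q_t)+O(1)$.

Describe an index $i$ by the Elias prefix code, using $\log i+O(\log\ell)$ bits, and let the encoder minimize length plus distortion. Averaged over the codebook, the cost is at most $J(Q)+O(\log s)$. Fix $\alpha,\alpha'$ achieving this bound. The encoder and decoder are polynomial-space functions of their input, the generator and $(\alpha,\alpha')$. Under 1 they have circuits of size $\poly(s)$.
\end{proof}

\section{Discussion and Open Problems}

\subsection{Accuracy per Dimension}

Our gaps are almost linear, and so are far larger than the logarithmic price of one-shot coding. They nevertheless vanish per dimension. Theorem~\ref{thm:coarse} shows that $\PSPACE$-hardness cannot extend to a constant gap per dimension unless the hierarchy collapses. The exact complexity at accuracy $\epsilon d$ remains open.

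\subsection{Structured Sources}

These are worst-case results, and they do not say that natural images are hard. They say that a guarantee for neural estimation or compression must assume more than a small generator, a tractable likelihood and an optimal lossless code, since our sources have all three. The construction relies on a phase transition at which many different channels are nearly optimal. It would be useful to know whether a quantitative absence of such transitions is enough for small networks to succeed.

\section{Conclusion}

We have determined the complexity of the squared-error rate-distortion function of a generative model. Approximating it is $\PSPACE$-complete up to an almost linear error. Unless the polynomial hierarchy collapses, small networks cannot always certify it from above or from below. Small codecs always approach it exactly when $\PSPACE$ has small circuits.

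\appendices
\section{Proofs}

We use Stockmeyer's theorem \cite{stockmeyer}: relative to any oracle, the number of strings accepted by a polynomial-time predicate can be approximated within a factor $1+1/\poly$ using two further levels of $\PH$. Consequently, if $f$ is computable in $\PH$, then $O(1)$ further levels suffice to approximate $\log\sum_v2^{f(v)}$ within any inverse polynomial, where $v$ ranges over strings of polynomial length. To see this, subtract $\max f$, round the terms, and write their sum as a count. The same holds for the average of $f$ when $|f|$ is polynomially bounded. We call both operations \emph{approximate counting}.

\subsection{Theorems \ref{thm:main}--\ref{thm:nerd}}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:coarse}]
For hardness, let $s_0$ be the size of the generator in Proposition~\ref{prop:red}. Take $M$ independent copies, so that $s=Ms_0$, and set $D=MD_n$ and $R_0=MR_n$. If $\varphi$ is true, then $R(D)\le R_0$. If it is false, then
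\[
R(D)\ge L(P_\varphi^{\otimes M})-D\ge R_0+M\gamma_n .
\]
A polynomially large $M$ ensures
\begin{equation}\label{eq:gap}
M\gamma_n\ge s^{1-\delta}+10 .
\end{equation}

For the upper bounds we may assume $D\le d$, since otherwise $R(D)=0$. As $L_\beta\le H(X)\le s$, the supremum in Lemma~\ref{lem:var} can be restricted to $\beta\le s/D$. The function $L_\beta-\beta D$ is $d$-Lipschitz, so a grid of slopes with spacing $\epsilon$ loses at most $\epsilon d$. Lemma~\ref{lem:ba} below evaluates each $L_\beta$ within $O(\epsilon d)$. Maximizing over the grid takes polynomial space, or one more level of $\PH$. Constant $\epsilon$ gives Theorem~\ref{thm:coarse}. Taking $\epsilon$ to be a small multiple of $1/d$ gives membership in $\PSPACE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nerd}]
Use the sources $P=P_\varphi^{\otimes M}$ above, with the gap \eqref{eq:gap}.

Suppose part 1 fails for all large generators. Two rounds of approximate counting evaluate $J(Q)/B$ within one bit, because the inner logarithm lies in $[-dB,0]$. If $\varphi$ is false, every $(B,Q)$ has $J(Q)/B\ge R_0+D+M\gamma_n$. If $\varphi$ is true, some $(B,Q)$ of size at most $s^c$ has $J(Q)/B<R_0+D+s^{1-\delta}$. Guessing $(B,Q)$ therefore decides $\varphi$ in $\PH$, a contradiction.

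Suppose part 2 fails for all large generators. Given $u$, let $u_{\max}$ be its maximum on the support of $P$, which is computable in $\PH$. Put $u'=\max\{u-u_{\max},-s-d\}$. The supremum defining $V$ can be restricted to $y\in[0,1]^d$, and every support point has probability at least $2^{-s}$. Hence the clipping at most doubles the expectation inside the logarithm, and $V(u')\ge V(u)-1$. That logarithm is $2\sqrt d$-Lipschitz in $y$. Approximate counting and maximization over a grid thus evaluate $V(u')$ within one bit in $\PH$.

If $\varphi$ is true, then $V(u')\le R_0+D$ for every $u$. If it is false, some $u$ of size at most $s^c$ has $V(u')\ge R_0+D+9$. Again $\varphi$ is decided in $\PH$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Apply Lemma~\ref{lem:coset} and put $N=2c$. Let $b$ be the least positive integer such that
\[
2^b\ge2\max_\kappa|H_\kappa|\qquad\text{and}\qquad 2^{b/8}\ge2^{13}\,bN^3/\xi^2 .
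\]
Then $b\ge12$ and $m=2^b=\poly(n)$. Let $\eta$ be the largest power of two not exceeding $\xi/(2^{11}bN^2)$. These choices give
\begin{equation}\label{eq:params}
Nm^{-1/8}\le\eta\xi/2,\qquad 577\,bN^2\eta^2\le\eta\xi/2 .
\end{equation}

Index the coordinates by $j=(\kappa,t)\in[c]\times\{0,1\}$, and call $\kappa$ the color of $j$. From disjoint bits of $U_j$, read a uniform element $h_j\in H_\kappa$ and a uniform bit $\pi_j$. The sum $\sigma(U)=\sum_jh_j$ is uniform on $\Gamma$. Call $(\kappa,t)$ \emph{live} at $U$ if
\begin{equation}\label{eq:live}
\sigma(U)+H_\kappa\text{ is admissible}\qquad\text{and}\qquad\sum_{j\text{ not of color }\kappa}\pi_j\equiv t\pmod 2 .
\end{equation}
This property does not depend on the two symbols of color $\kappa$. Let $w_j=1$ when $j$ is live and $w_j=-1$ otherwise, and define $X$ by \eqref{eq:source}.

Let $P_\varphi$ be the law of $X/2$ with every real coordinate repeated $4b$ times. Its entries are dyadic numbers in $[0,1]$, and it has a generator of size $\poly(n)$. The map just applied is $\sqrt b$ times a linear isometry, and projecting a reproduction onto its range cannot increase the error. Its only effect on the rate-distortion function is therefore to multiply distortions by $b$. Set
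\[
R_n=b(N-\rho),\qquad D_n=b\rho(1-2\eta+N\eta^2),\qquad\gamma_n=b\eta\xi .
\]

\emph{Suppose $\varphi$ is true.} Take the disjoint cosets from Lemma~\ref{lem:coset}. If $\sigma(U)$ is not covered, reproduce $X$ exactly. If it lies in a chosen coset of $H_\kappa$, exactly one coordinate $j$ of color $\kappa$ is live. In that case reproduce $X_j$ by $0$, and every other $X_i$ by $e_{U_i}$.

Changing $U_j$ changes neither the chosen coset nor $j$. So this quantizer is constant on disjoint lines of $m$ points, of total probability $\rho$, and its entropy is at most $b(N-\rho)$. On these lines the squared error is $(1-\eta)^2+(N-1)\eta^2=1-2\eta+N\eta^2$. After rescaling, $R(D_n)\le R_n$.

\emph{Suppose $\varphi$ is false.} We check \eqref{eq:dualfeas} for $g=g_0\circ\sigma$. Since $g\ge0$, only subcubes with a positive right-hand side matter.
\begin{itemize}
\item If $S(C)$ contains two different colors, then for each $j\in S(C)$ the parity in \eqref{eq:live} is uniform on $C$. Hence $\EE_Cw_j\le0$.
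\item If $S(C)=\{(\kappa,0),(\kappa,1)\}$, at most one of the two coordinates is live, so the sum of their weights is at most $0$.
\item If $S(C)=\{j\}$, then $w_j$ is constant on $C$. If it equals $1$, then $\sigma$ is uniform on an admissible coset, and $\EE_Cg\ge1$.
\end{itemize}
Lemma~\ref{lem:erasure} now gives
\[
L(P_\varphi)\ge b\left(N-2\eta\rho+2\eta\xi-Nm^{-1/8}-576\,bN^2\eta^2\right).
\]
Since $R_n+D_n=b(N-2\eta\rho+\rho N\eta^2)$, the claim follows from \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erasure}]
In this proof information is in nats. Put $\lambda=\ln m\ge8$ and $\tau=m^{-1/8}$, and let $\upsilon$ be the uniform distribution on $[m]$.

\emph{Step 1: one symbol.} For a distribution $\nu$ on $[m]$, let
\[
\phi(\nu)=\lambda(1-\|\nu\|^2)-H(\nu)=\DKL(\nu\|\upsilon)-\lambda\|\nu\|^2 .
\]
We claim that
\begin{equation}\label{eq:single}
\phi(\nu)+\tau\lambda\ \ge\
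\begin{cases}
\DKL(\nu\|\upsilon)/9,&\max_a\nu_a\le2/3,\\
1-\max_a\nu_a,&\max_a\nu_a>2/3.
\end{cases}
\end{equation}
In the first case write $\DKL(\nu\|\upsilon)=\sum_ak(\nu_a)$, where $k(t)=t\ln(mt)-t+1/m\ge0$. For $t\le\tau$ we have $\lambda t^2\le\tau\lambda t$. For $\tau<t\le2/3$ we have $k(t)\ge t(7\lambda/8-1)\ge3\lambda t/4$, so $\lambda t^2\le\frac89k(t)$. Summing over $a$ proves this case.

In the second case put $q=1-\max_a\nu_a<1/3$. Then $1-\|\nu\|^2\ge2q(1-q)\ge4q/3$. Also $H(\nu)\le h(q)+q\lambda$, where the binary entropy satisfies $h(q)\le q\ln(1/\tau)+\ln(1+\tau)\le q\lambda/8+\tau$. Hence $\phi(\nu)\ge\frac5{24}\lambda q-\tau\ge q-\tau\lambda$.

\emph{Step 2: good posteriors are close to subcubes.} For a distribution $\mu$ on $[m]^N$ with marginals $\mu_j$, let
\[
\Delta(\mu)=\lambda\sum_j(1-\|\mu_j\|^2)-H(\mu)=\sum_j\phi(\mu_j)+\DKL\Big(\mu\,\Big\|\prod_j\mu_j\Big).
\]
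Let $S=\{j:\max\mu_j\le2/3\}$. Let $C$ be the subcube that fixes each $j\notin S$ at the mode of $\mu_j$, and put $q_j=1-\max\mu_j$. By data processing, the last divergence is at least
\[
\DKL(\mu_S\|\upsilon^{\otimes S})-\sum_{j\in S}\DKL(\mu_j\|\upsilon)\ \ge\ 0 .
\]
Combining this with \eqref{eq:single},
\[
A:=\Delta(\mu)+N\tau\lambda\ \ge\ \tfrac19\DKL(\mu_S\|\upsilon^{\otimes S})+\sum_{j\notin S}q_j .
\]
Let $\theta$ be the total variation distance between $\mu$ and the uniform distribution on $C$. A union bound and Pinsker's inequality give $\theta\le A+\sqrt{9A/2}$. As $\theta\le1$, it follows that $\theta\le4\sqrt A$. That is,
\begin{equation}\label{eq:stab}
\Delta(\mu)\ge\theta^2/16-N\tau\lambda .
\end{equation}

\emph{Step 3: the perturbation.} Draw $U,U'$ independently from $\mu$, with images $X,X'$. When $U_j\ne U'_j$,
\[
\|X_j-X_j'\|^2\ge2-2\eta\,(w_j(U)+w_j(U')).
\]
So the total variance $v(\mu)=\frac12\EE\|X-X'\|^2$ satisfies
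\[
v(\mu)\ge\sum_j(1-\|\mu_j\|^2)-2\eta\Psi(\mu),\qquad\Psi(\mu):=\EE\sum_jw_j(U)\mathbf{1}\{U_j\ne U_j'\}.
\]
At the uniform distribution on $C$, $\Psi$ equals $(1-1/m)\sum_{j\in S}\EE_Cw_j$. This is at most $\EE_Cg$, by \eqref{eq:dualfeas} and $g\ge0$. The integrand of $\Psi$ lies in $[-N,N]$ and involves two samples. Therefore
\[
\Psi(\mu)\le\EE_Cg+4N\theta\le\EE_\mu g+6N\theta .
\]
Together with \eqref{eq:stab}, this yields
\begin{align*}
\lambda v(\mu)-H(\mu)&\ge-2\eta\lambda\,\EE_\mu g-N\tau\lambda+\theta^2/16-12\eta\lambda N\theta\\
&\ge-2\eta\lambda\,\EE_\mu g-N\tau\lambda-576\,\eta^2\lambda^2N^2 .
\end{align*}

Finally, let $\mu$ be the posterior of $U$ given $Y$. Since $X$ and $U$ determine each other, $I(X;Y)=N\lambda-\EE H(\mu)$. Also $\EE\|X-Y\|^2\ge\EE\, v(\mu)$. Average the last display over $Y$, divide by $\ln2$, and use $\lambda\le b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coset}]
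\emph{Step 1: the protocol of \cite{shen}.} Write $\varphi=\mathsf{Q}_1x_1\cdots\mathsf{Q}_nx_n\,\psi$. Put $k=n+n(n+1)/2$, and let $\FF$ be a binary field with $10k\le|\FF|<20k$. Let $\mathcal{P}$ be the set of univariate polynomials over $\FF$ of degree at most $5$.

Arithmetize $\psi$ as the product $f_k$ of its clause polynomials. After the $j$th quantifier, insert linearization operators for $x_1,\dots,x_j$. This gives operators $O_1,\dots,O_k$, each acting on one variable $x$. As a function of that variable, a polynomial $p$ is sent to
\[
p(0)p(1),\qquad1-(1-p(0))(1-p(1)),\qquad\text{or}\qquad(1-x)p(0)+xp(1)
\]
by $\forall$, $\exists$ and linearization, respectively. Define $f_{i-1}=O_if_i$. Then $f_0$ is the truth value of $\varphi$. Every $f_i$ has individual degrees at most $5$, since $f_k$ does and quantifiers are applied only to multilinear polynomials.

For $r\in\FF^k$, round $i$ assigns the value $r_i$ to the variable of $O_i$, replacing any earlier value. Let $p_i^*\in\mathcal{P}$ be $f_i$ as a polynomial in that variable, with the other variables at their current values. It depends only on $r_1,\dots,r_{i-1}$. Let $T_i(p)$ be the value of $O_ip$ under the assignment before round $i$, and let $f(r)$ be the value of $f_k$ after round $k$. Both are computable in polynomial time from $r$ and $p$, and
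\begin{equation}\label{eq:shen}
T_1(p_1^*)=f_0,\qquad T_{i+1}(p_{i+1}^*)=p_i^*(r_i),\qquad p_k^*(r_k)=f(r).
\end{equation}

\emph{Step 2: the cosets.} Take the set of control states
\[
\mathcal{C}=\{\mathrm{start},\mathrm{end}\}\ \cup\ \big([k]\times\mathcal{P}\times\{\mathrm{in},\mathrm{out}\}\big),
\]
which has polynomial size. Embed it in $\FF_2^t$ with $t=\lceil\log|\mathcal{C}|\rceil$. Put $\Gamma=\FF^k\times\FF_2^t$, $\rho=|\mathcal{C}|2^{-t}$ and $\xi=2^{-t-1}$. There are two kinds of admissible sets.

A \emph{link} is a pair $\{(r,a),(r,a')\}$ of one of these forms:
\begin{itemize}
\item $a=\mathrm{start}$ and $a'=(1,p,\mathrm{in})$, with $T_1(p)=1$;
\item $a=(i,p,\mathrm{out})$ and $a'=(i+1,p',\mathrm{in})$, with $p(r_i)=T_{i+1}(p')$;
\item $a=(k,p,\mathrm{out})$ and $a'=\mathrm{end}$, with $p(r_k)=f(r)$.
\end{itemize}
A \emph{hub} is specified by $i$, $p$ and all coordinates of $r$ except $r_i$. It consists of the $2|\FF|$ points $(r,(i,p,\mathrm{in}))$ and $(r,(i,p,\mathrm{out}))$ as $r_i$ varies.

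The links with given $(a,a')$ are cosets of one subspace of size $2$. The hubs with given $(i,p)$ are cosets of one subspace of size $2|\FF|$. List these as the $H_\kappa$. To make the list span $\Gamma$, append the subspace generated by each basis vector, with no admissible cosets.

\emph{Step 3: true formulas.} For each $r$, take the $k+1$ links through $p_1^*,\dots,p_k^*$. They are admissible by \eqref{eq:shen}. Also take every hub with $p\ne p_i^*$, a condition that does not involve $r_i$. These sets partition $\FF^k\times\mathcal{C}$, which is a fraction $\rho$ of $\Gamma$.

\emph{Step 4: false formulas.} Put $\alpha_i=\frac12(1-5/|\FF|)^{-i}$, which lies in $[\frac12,1]$ for $0\le i\le k$. Define $\chi(r,\mathrm{start})=-\frac12$ and $\chi(r,\mathrm{end})=0$. Let $\chi$ vanish at the states $(i,p_i^*,\cdot)$, and for $p\ne p_i^*$ put
\[
\chi(r,(i,p,\mathrm{in}))=\alpha_{i-1},\qquad
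\chi(r,(i,p,\mathrm{out}))=-\alpha_{i-1}\frac{\mathbf{1}\{p(r_i)\ne p_i^*(r_i)\}}{\PP_{z\in\FF}(p(z)\ne p_i^*(z))}.
\]
Distinct members of $\mathcal{P}$ agree at no more than five points, so the last value is at least $-\alpha_i$. Let $g_0=1+\chi$ on $\FF^k\times\mathcal{C}$, and $g_0=0$ elsewhere. Then $0\le g_0\le2$.

By construction, $\chi$ sums to zero on every hub. The hubs partition the points with states in $\mathcal{C}\setminus\{\mathrm{start},\mathrm{end}\}$, so $g_0$ has mean $(|\mathcal{C}|-\frac12)2^{-t}=\rho-\xi$.

It remains to show that $\chi$ has a nonnegative sum on every link. On a first link, $T_1(p)=1\ne f_0$ forces $p\ne p_1^*$, so the sum is zero. On a middle link, a negative value at $(i,p,\mathrm{out})$ implies
\[
T_{i+1}(p')=p(r_i)\ne p_i^*(r_i)=T_{i+1}(p_{i+1}^*).
\]
Then $p'\ne p_{i+1}^*$, and the other value is $\alpha_i$. On a last link, $p(r_k)=f(r)=p_k^*(r_k)$, so both values vanish.
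\end{proof}

\subsection{Implicit Blahut-Arimoto Iteration}

\begin{lemma}\label{lem:ba}
Given a generator and rationals $\beta\ge0$ and $\epsilon\in(0,1]$, let $h\le1$ be the largest power of two with $\beta h^2\le\epsilon$. Let $Q_t$ be the BA iterates on $\mathcal{Y}=(h\mathbb{Z}\cap[0,1])^d$, started from the uniform distribution. For some $T=O(\epsilon^{-1}\log(2/\epsilon))$,
\[
L_\beta(P)\le J_\beta(Q_T)\le L_\beta(P)+2\epsilon d .
\]
Both $\log Q_T(y)$ and $J_\beta(Q_T)$ can be approximated within any inverse polynomial, in space polynomial in the input length and $1/\epsilon$. For fixed $\epsilon$ this can also be done with $O(T)$ levels of $\PH$.
\end{lemma}

\begin{proof}
Replace a reproduction $Y$ by $\EE[X|Y]$ and round it to the grid. The rounding error is orthogonal to $X-\EE[X|Y]$, so restricting to $\mathcal{Y}$ raises $L_\beta$ by at most $\beta dh^2\le\epsilon d$.

Let $K(x,y)=2^{-\beta\|x-y\|^2}$. Either $h=1$ or $\beta h^2>\epsilon/4$. In both cases, for every $x$,
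\begin{equation}\label{eq:theta}
\sum_{y\in\mathcal{Y}}K(x,y)^{1/2}\le\Lambda^d,\qquad\Lambda=O(\epsilon^{-1/2}).
\end{equation}
The iteration is
\[
Z_t(x)=\sum_yQ_t(y)K(x,y),\qquad c_t(y)=\EE\frac{K(X,y)}{Z_t(X)},\qquad Q_{t+1}=Q_tc_t,
\]
and $J_\beta(Q_t)$ is nonincreasing \cite{blahut}. Let $Q_*$ minimize $J_\beta$ on the grid, with corresponding $Z_*$ and $c_*$. First-order optimality gives $c_*\le1$, with equality on the support of $Q_*$. Hence $P(x)Q_*(y)K(x,y)/Z_*(x)$ is the law of a pair $(X,Y)$ with marginals $P$ and $Q_*$. As in the classical analysis \cite{csiszarcomp}, Jensen's inequality gives
\[
\DKL(Q_*\|Q_t)-\DKL(Q_*\|Q_{t+1})=\EE\log\EE\left[\frac{Z_*(X)}{Z_t(X)}\,\middle|\,Y\right]\ge J_\beta(Q_t)-J_\beta(Q_*).
\]
Summing over $t=1,\dots,T$, we obtain $J_\beta(Q_T)-J_\beta(Q_*)\le\DKL(Q_*\|Q_1)/T$.

We bound this divergence uniformly in $\beta$. The distribution $Q_1$ is the output of the channel $K(x,y)/\sum_{y'}K(x,y')$. Data processing and \eqref{eq:theta} give
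\[
\DKL(Q_*\|Q_1)\le\beta\,\EE\|X-Y\|^2+d\log\Lambda .
\]
For each $y'\in\mathcal{Y}$ we have $\EE[K(X,y')/K(X,y)\mid Y=y]=c_*(y')\le1$. Multiply by $K(y,y')^{1/2}$ and sum over $y'$. Inside the expectation, keep only the $y'$ obtained by rounding each coordinate of $X$ toward $y$. This gives
\[
\EE\,2^{\beta\|X-Y\|^2/2-\epsilon d}\le\Lambda^d .
\]
By Jensen's inequality, $\beta\,\EE\|X-Y\|^2\le2d(\epsilon+\log\Lambda)$. Thus $\DKL(Q_*\|Q_1)=O(d\log(2/\epsilon))$, which proves the first claim.

For the computation, put $a_t=\log Q_t$ and $z_t=\log Z_t$. Then
\[
z_t(x)=\log\sum_y2^{a_t(y)-\beta\|x-y\|^2},\qquad a_{t+1}(y)=a_t(y)+\log\EE\,2^{-\beta\|X-y\|^2-z_t(X)},
\]
where the expectation is a sum over the seeds of the generator. Each logarithm of a sum is $1$-Lipschitz in the supremum norm of its exponents. If each is evaluated within $\zeta$, the errors in $a_t$ obey $e_{t+1}\le2e_t+2\zeta$. The final error is therefore $O(2^T\zeta)$.

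Evaluate the recursion depth first, recomputing values when they are needed. It has depth $O(T)$, and each level stores a seed or a grid point together with numbers of polynomial length. This proves the space bound.

For constant $T$, inverse polynomial $\zeta$ suffices, and each step is an instance of approximate counting. So is the final average $J_\beta(Q_T)=-\EE z_T(X)$, provided $z_T$ is polynomially bounded. This holds because $Z_t\le1$, $Z_0\ge2^{-d}/|\mathcal{Y}|$, and on the support of $P$,
\[
Z_{t+1}(x)\ge P(x)\,\frac{\EE_{Q_t}K(x,Y)^2}{Z_t(x)}\ge2^{-s}Z_t(x).\qedhere
\]
\end{proof}

\end{document}
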